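# When Do Subset-Norm and Subspace-Momentum Compose? A Commutation Criterion, a Sharp Threshold, and a Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

Subset-Norm (SN) shares an AdaGrad step size within each block of a partition. Subspace-Momentum (SM) keeps momentum only in a subspace. Nguyen and Nguyen (2025) analyze the two separately and combine them into one optimizer, SNSM. We ask which partitions can be paired with which subspaces, and show that the subspace projector must commute with the block projectors. If it does, SNSM has a noise-adapted high-probability rate for every base step size. If it does not, then for every choice of hyperparameters there is a smooth problem with bounded noise on which the gradient norm converges almost surely to a positive constant. For exact gradients we find a step-size threshold for convergence, which is sharp for matrix parameters with row-wise sharing. Convexity or periodic SVD updates restore convergence with exact gradients, but the constants are necessarily exponential. Finally, applying the two techniques in the opposite order gives the high-probability rate for all partitions and all adaptively chosen subspaces, with the same memory.

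## 1 Introduction

Memory-efficient optimizers are often assembled from parts, with one device compressing the adaptive step size and another compressing the momentum. Nguyen and Nguyen (2025) give a convergence theorem for a device of each kind. Their SN theorem holds for every partition of the coordinates, and their SM theorem holds for every fixed subspace. The combination performs well in language-model training. They leave its convergence open.

These theorems suggest that the partition and the subspace can be chosen independently. We examine that premise: *which pairs of a partition and a subspace give a convergent optimizer?*

The obstacle is that a projection can carry gradient from one block into another, whose accumulator never sees it. This cannot happen with no momentum or with full momentum. It can happen at every intermediate rank.

**Our contributions.** We measure the transfer by a commutator norm $\kappa$, which determines a gain $\theta=\frac{\beta}{1-\beta}\cdot\frac{\eta L\kappa}{b_0}$. Here $\eta$ is the base step size, $\beta$ the momentum parameter, $L$ the smoothness constant and $b_0$ the initial accumulator.

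- **A complete criterion under noise.** SNSM with a fixed subspace converges on all smooth problems if and only if $\kappa=0$ (Section 3).
- **A sharp threshold without noise.** The rate is $O(1/T)$ if $\theta<1$. For matrix parameters with row-wise sharing, convergence can fail whenever $\theta>1$ (Section 4.1).
- **Exponential transients.** With exact gradients, convexity or periodic SVD updates guarantee convergence. In both cases the gradient can first grow exponentially, on a quadratic with condition number 3 (Sections 4.2 and 4.3).
- **A repair.** Normalizing before projecting removes the compatibility condition and permits arbitrary subspace switching (Section 5).

## 2 Preliminaries

### 2.1 The Combined Optimizer

Partition the coordinates of $\mathbb R^d$ into $c$ blocks, with coordinate projectors $\Pi_1,\dots,\Pi_c$. Let $P$ be the orthogonal projector onto the momentum subspace. Fix $\eta,b_0>0$ and $\beta\in(0,1)$, and set $m_0=0$ and $b_{0,i}=b_0$. Given a stochastic gradient $g_t$ at $x_t$, SNSM computes

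$$
\begin{aligned}
b_{t,i}^2&=b_{t-1,i}^2+\|\Pi_ig_t\|^2, & D_t&=\textstyle\sum_i b_{t,i}\Pi_i,\\
m_t&=\beta m_{t-1}+(1-\beta)g_t, & u_t&=Pm_t+(I-P)g_t,\\
x_{t+1}&=x_t-\eta D_t^{-1}u_t.
\end{aligned}\tag{1}
$$

The optimizer state consists of $Pm_t$ and the $c$ accumulators. This is the AdaGradSNSM method of Nguyen and Nguyen with a fixed subspace and a constant base step size, the setting of their two theorems.

### 2.2 Assumptions and Notations

The objective $f$ is $L$-smooth, with $f(x_1)-\inf f\le\Delta$. Write $\nabla_t=\nabla f(x_t)$ and $\xi_t=g_t-\nabla_t$. Conditionally on the past,
$$
\mathbb E\,\xi_t=0,\qquad \mathbb E\exp(\|\Pi_i\xi_t\|^2/\sigma_i^2)\le e,
$$
where $\sigma_i=0$ means that block $i$ is noiseless. By Jensen's inequality, coordinate-wise sub-Gaussian noise satisfies this with $\sigma_i^2$ equal to the sum of the squared parameters in the block. No independence across coordinates is needed. Put $\sigma_{\max}=\max_i\sigma_i$.

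For a set $J$ of blocks, let $\Pi_J=\sum_{i\in J}\Pi_i$. Define
$$
\tau=\frac{\beta}{1-\beta},\qquad
\kappa=\max_J\|\Pi_{J^c}P\,\Pi_J\|=\max_J\|\Pi_JP-P\Pi_J\|,\qquad
\theta=\frac{\eta L\tau\kappa}{b_0}.
$$
Thus $\kappa=0$ exactly when $P$ commutes with every $\Pi_i$.

**Matrix parameters.** Suppose the parameter is an $m\times n$ matrix and $P$ is left multiplication by a projector $P_0$. If the blocks are columns, then $\kappa=0$. If they are rows, then $\kappa>0$ unless $P_0$ is diagonal. Both conventions appear in Nguyen and Nguyen's paper. Their row-grouping rule and memory count $rn+m$ correspond to rows, while the length-$n$ accumulator in their AdamSNSM pseudocode corresponds to columns.

## 3 The Commutation Criterion

### 3.1 High-Probability Convergence for Commuting Pairs

**Theorem 3.1.** *Suppose $\kappa=0$. For all $\eta,b_0>0$, with probability at least $1-\delta$,*
$$
\frac1T\sum_{t=1}^T\|\nabla_t\|^2
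=\tilde O\left(\frac{K\sigma_{\max}}{\sqrt T}+\frac{K(K+b_0)}{T}\right),
\qquad
K=\frac\Delta\eta+\frac{\eta Lc+\sum_i\sigma_i}{1-\beta}.
\tag{2}
$$

Here $\tilde O$ hides polylogarithmic factors in $T$, $c$, $1/\delta$ and $K/b_0$. The rate adapts to the noise without knowledge of $L$ or the $\sigma_i$, and the gradients need not be bounded. The proof is in Appendix B.

### 3.2 Non-Convergence for Every Other Pair

The update direction can be written as
$$
u_t=g_t-\tau P(m_t-m_{t-1}).\tag{3}
$$
Suppose the blocks outside $J$ have received no gradient, so that their accumulators still equal $b_0$. Summing (3) gives
$$
\Pi_{J^c}(x_{t+1}-x_1)=\frac{\eta\tau}{b_0}\,\Pi_{J^c}Pm_t.\tag{4}
$$
Those blocks therefore hold a scaled copy of the momentum. Their motion does not shrink as the other accumulators grow.

**Theorem 3.2.** *Suppose $\kappa>0$. For all $\eta,b_0,L,\Delta,\sigma>0$ and $\beta\in(0,1)$, there are an $L$-smooth function with initial gap at most $\Delta$ and an unbiased, history-independent oracle with $\|\xi_t\|\le\sigma$ such that, almost surely,*
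$$
\lim_{t\to\infty}\|\nabla_t\|\ \ge\ c_0\min\left\{(1-\beta)\sigma,\ (1-\beta)\sigma\theta,\ \sqrt{L\Delta}\right\}>0.
$$
*The constant $c_0$ is absolute.*

The proof is in Appendix C. Since $L,\Delta,\sigma$ are arbitrary, tuning to these parameters does not prevent the failure. The two theorems give the criterion.

**Corollary 3.3.** *Fix any $\eta,b_0,\beta$. The average squared gradient of SNSM tends to zero in probability on every problem of Section 2.2 if and only if $P$ commutes with every $\Pi_i$.*

## 4 Exact Gradients

In this section $g_t=\nabla_t$. We say that the method *converges with constant $K$* if
$$
\sum_{t=1}^\infty\|\nabla_t\|^2=O\big(K(K+b_0)\log^2(e+K/b_0)\big).
$$
This gives an $O(1/T)$ rate for the average. Let $K_0=\Delta/\eta+\eta Lc/(1-\beta)^2$. The proofs are in Appendix D.

### 4.1 A Sharp Step-Size Threshold

**Theorem 4.1.**

*(a) If $\theta<1$, SNSM converges with constant $K_0/(1-\theta)^2$.*

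*(b) Suppose $\theta>1$ and, for some $J$, the singular value $\kappa$ of $\Pi_{J^c}P\Pi_J$ has multiplicity at least two. Then there is a compactly supported $L$-smooth function for which $\inf_t\|\nabla_t\|>0$ from every initial point in the unit ball.*

*(c) The conclusion of (b) holds without the multiplicity condition if $\theta>(2+\beta)/(1-\beta)$.*

For row blocks and a left projector, $\Pi_{J^c}P\Pi_J$ acts on each column separately. The multiplicity condition is then automatic once there are two columns, and the critical step size is exactly
$$
\eta_*=\frac{(1-\beta)\,b_0}{\beta L\kappa}.
$$
This threshold is proportional to $b_0$, which is usually treated as a negligible stabilizer.

### 4.2 Convex Objectives

**Theorem 4.2.**

*(a) If $f$ is convex, then for every partition, subspace and step size, SNSM converges with constant*
$$K_0\exp\big(O(c\log^2(2+\eta L\tau/b_0))\big).$$

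*(b) For every even $c$, there are a partition into $c$ blocks, a subspace, and an $L$-smooth quadratic with condition number 3 and initial gap $b_0^2/L$ such that*
$$
\max_t\|\nabla_t\|\ge\frac{\eta L(1-\beta)}5\left(\frac{\eta\beta L}{6b_0}\right)^{c/2-1}.
$$

For fixed parameters with $\eta\beta L>6b_0$, the worst-case constant in the $O(1/T)$ rate is therefore $e^{\Theta(c)}$. For commuting pairs it is polynomial in $c$.

### 4.3 Subspace Switching by SVD

In practice the subspace is refreshed. Consider a matrix parameter with row blocks. At times $1,G+1,2G+1,\dots$, reset the momentum to zero and let $P$ be left multiplication by the projector onto the top $k$ left singular vectors of the current gradient.

**Theorem 4.3.**

*(a) For every step size and every smooth $f$ that is bounded below, this method converges with constant $G(1+\eta L/b_0)^{2G}K_0/(1-\beta)$.*

*(b) There is an $L$-smooth quadratic with condition number 3 and initial gap at most $2b_0^2/L$ on which*
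$$
\max_t\|\nabla_t\|\ge\frac{\eta L(1-\beta)}5\left(\frac{\eta\beta L}{6b_0}\right)^{\min\{G,k\}-1}.
$$

Part (a) uses a special property of the SVD. On the gradient from which it was computed, the left projector agrees with a right projector, and right projectors commute with row scalings. Part (b) shows that this protection can be lost soon after a refresh.

## 5 Normalizing Before Projecting

Keep the accumulators of (1), set $q_0=0$, and update
$$
w_t=D_t^{-1}g_t,\qquad q_t=\beta P_t(q_{t-1}+w_t),\qquad
x_{t+1}=x_t-\eta\,(w_t+q_{t-1}-q_t).\tag{5}
$$
The state again consists of $c$ accumulators and one vector in the subspace. For constant $P_t$, this is SM applied to the normalized gradients $w_t$. When the subspace changes, the part of $q_{t-1}$ outside the new subspace is applied to the weights.

**Theorem 5.1.** *Method (5) satisfies (2) with probability at least $1-\delta$, for every partition and every sequence of orthogonal projectors. Each $P_t$ may depend on the whole history, including $g_t$.*

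The theorem covers SVDs of the current stochastic gradient at any update frequency. Its proof is in Appendix B.

## 6 Related Works

**Memory-efficient optimizers.** The closest work is Nguyen and Nguyen (2025). GaLore (Zhao et al., 2024) restricts the whole update to a subspace, and He et al. (2024) show that its SVD rule can fail under noise. AdaMeM (Vyas et al., 2024), FRUGAL (Zmushko et al., 2024) and the residual-correction methods of Yang et al. (2026) also update the complement. The analysis of PreFira (2026) allows refreshed bases that depend on the current sample. To our knowledge, no earlier work characterizes the compatible pairs of a partition and a subspace, or gives a threshold for incompatible pairs.

**Adaptive methods.** Our upper bounds use the proxy step size of Ward et al. (2019) and the expansion of momentum used by Défossez et al. (2022). High-probability guarantees for AdaGrad appear in Liu et al. (2023) and, with full momentum, in Hong and Lin (2024). The counterexamples of Reddi et al. (2018) rely on Adam's forgetful accumulator, whereas the accumulators here are monotone.

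**Other borrowed ideas.** Normalizing before momentum is the ordering of LaProp (Ziyin et al., 2020). The bookkeeping in (5) is a form of error feedback (Stich et al., 2018), which LDAdam (Robert et al., 2025) uses for changing subspaces. Feedback-gain arguments and cycling examples for momentum appear in Lessard et al. (2016), and Goujaud et al. (2023) construct cycles by interpolation.

## 7 Conclusion and Future Works

With a fixed subspace, SN and SM compose on all smooth stochastic problems exactly when their projectors commute. Convergence can be ensured by sharing step sizes and projecting on opposite sides of a weight matrix, or by using (5).

**Future works.** Our results are worst-case statements about cumulative accumulators and a constant base step size. The counterexamples use blocks with zero or very small gradients. We have run no experiments, so we do not know how often the effect matters in training or how (5) performs there. Two theoretical questions remain: the exact threshold when $\kappa$ is a simple singular value, and the behavior under noise of the method in Section 4.3.

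## A Setup and Basic Facts

**Notations.** Write $w_t=D_t^{-1}g_t$, $s_t=x_{t+1}-x_t$ and $\dot m_t=m_t-m_{t-1}$. For a sequence of vectors, let $|s|=(\sum_t\|s_t\|^2)^{1/2}$. For a horizon $T$, put
$$
S=\sum_{t\le T}\|\nabla_t\|^2,\qquad W_i=\sum_{t\le T}\|\Pi_iw_t\|^2,\qquad W=\sum_iW_i.
$$

**Basic facts.**

1. We have $\|\Pi_iw_t\|\le1$. Since $1-z\le\log(1/z)$, also $W_i\le2\log(b_{T,i}/b_0)$.

2. The weights $\pi_j=(1-\beta)\beta^j$ satisfy $\sum_{j\ge0}\pi_j=1$ and $\sum_j j\pi_j=\tau$. Convolution with $\pi$ does not increase $|\cdot|$. Setting $g_t=0$ for $t\le0$, we have $m_t=\sum_j\pi_jg_{t-j}$. Hence $\sum_{k\le t}\|\dot m_k\|^2\le\sum_{k\le t}\|g_k-g_{k-1}\|^2$.

3. Let $Y\ge b_0$ and $X^2=Y^2+2S$. If $S\le KX(1+\log(X/b_0))$, then
$$S=O\big(K\Lambda(Y+K\Lambda)\big),\qquad \Lambda=\log\big(e+(Y+K)/b_0\big).$$
Indeed, if $S\le Y^2$, substitute $X\le\sqrt3Y$. Otherwise $X^2\le3S$, so $X\le3K(1+\log(X/b_0))$ and $X=O(K\Lambda)$.

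4. Suppose gradients are exact and $\sum_{t\le T}\langle g_t,w_t\rangle\le A+BW$ for all $T$. Then the method converges with constant $A+cB$. To see this, take $Y=b_0$, bound the left side below by $S/X$, and use Facts 1 and 3.

## B High-Probability Convergence Proofs

Both theorems follow from one lemma, in which the weights may depend on the future.

**Lemma B.1.** *Let $Q$ be a fixed orthogonal projector commuting with every $\Pi_i$. Suppose that on every sample path there are weights satisfying*
$$
\frac{b_{t,i}}{b_{T,i}}\le\lambda_{t,i}\le1,\qquad \sum_{t\le T}(1-\lambda_{t,i})\le\tau\log\frac{b_{T,i}}{b_0},
$$
*for which*
$$
\sum_{t\le T}\sum_i\Big[\langle\Pi_i(I-Q)\nabla_t,w_t\rangle+\lambda_{t,i}\langle\Pi_iQ\nabla_t,w_t\rangle\Big]\le\frac\Delta\eta+L\eta\big(\tau+\tfrac12\big)W.\tag{6}
$$
*Then (2) holds with probability at least $1-\delta$.*

*Proof.* Let $\ell=\log(4ecT/\delta)$ and $\bar\sigma_i=\sigma_i\sqrt\ell$. By Markov's inequality, with probability at least $1-\delta/4$ we have $\|\Pi_i\xi_t\|\le\bar\sigma_i$ for all $i$ and $t\le T$. Define
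$$
X^2=b_0^2+2T\ell\sigma_{\max}^2+2S,\qquad a_{t,i}^2=b_{t-1,i}^2+\|\Pi_i\nabla_t\|^2+\bar\sigma_i^2.
$$
On this event, $a_{t,i},b_{t,i}\le X$ and $|a_{t,i}-b_{t,i}|\le2\bar\sigma_i$.

Fix $i$ and drop it from the subscripts of $a$ and $b$. Let $(h_t,\lambda_t)$ be either $(\Pi_iQ\nabla_t,\lambda_{t,i})$ or $(\Pi_i(I-Q)\nabla_t,1)$. In both cases $\langle h_t,\nabla_t\rangle=\|h_t\|^2$.

If $\|h_t\|\ge2\bar\sigma_i$, then $\langle h_t,g_t\rangle\ge\|h_t\|^2/2$, so
$$\lambda_t\langle h_t,w_t\rangle\ge\frac{\|h_t\|^2}{2X}.$$

Let $\mathcal T$ be the set of remaining times. Membership in $\mathcal T$ is predictable, and $\mathcal T$ is empty if $\sigma_i=0$. For $t\in\mathcal T$, Young's inequality and $a_t\ge\bar\sigma_i$ give
$$
\langle h_t,w_t\rangle=\frac{\langle h_t,g_t\rangle}{a_t}+\frac{a_t-b_t}{a_t}\langle h_t,w_t\rangle
\ge\frac{3\|h_t\|^2}{4a_t}+\frac{\langle h_t,\xi_t\rangle}{a_t}-4\bar\sigma_i\|\Pi_iw_t\|^2.
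$$

A centered variable $Z$ with $\mathbb Ee^{Z^2}\le e$ satisfies $\mathbb Ee^{\alpha Z}\le e^{\alpha^2}$. For $|\alpha|\le1$ this follows from $e^z\le z+e^{z^2}$, and otherwise from $2\alpha Z\le\alpha^2+Z^2$. So, conditionally on the past,
$$
\mathbb E\exp\left(-\frac{\langle h_t,\xi_t\rangle}{4\sigma_ia_t}\right)\le\exp\left(\frac{\|h_t\|^2}{16a_t^2}\right)\le\exp\left(\frac{\|h_t\|^2}{16\sigma_ia_t}\right).
$$
Markov's inequality for the resulting supermartingale shows that, with probability at least $1-e^{-\ell}$,
$$
-\sum_{t\in\mathcal T}\frac{\langle h_t,\xi_t\rangle}{a_t}\le\sum_{t\in\mathcal T}\frac{\|h_t\|^2}{4a_t}+4\sigma_i\ell.
$$
On $\mathcal T$ we have $|\langle h_t,w_t\rangle|\le2\bar\sigma_i$, so inserting the weights costs at most $2\bar\sigma_i\sum_t(1-\lambda_t)$. Altogether,
$$
\sum_{t\le T}\lambda_t\langle h_t,w_t\rangle\ge\sum_{t\le T}\frac{\|h_t\|^2}{2X}-4\bar\sigma_iW_i-4\sigma_i\ell-2\bar\sigma_i\tau\log\frac X{b_0}.
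$$

All $2c$ of these inequalities hold together with probability at least $1-\delta$. Summing them and using (6) and Fact 1 gives $S=O\big(K\ell X(1+\log(X/b_0))\big)$. Fact 3 yields (2). ∎

### B.1 Proof of Theorem 3.1

For the analysis only, continue (1) forever with $g_t=0$ for $t>T$. The additional steps decay geometrically. Since $P$ commutes with the nondecreasing matrices $D_t$,
$$
D_t^{-1}u_t=(I-P)w_t+\sum_j\pi_jD_t^{-1}Pg_{t-j},\qquad \|D_{k+j}^{-1}Pg_k\|\le\|Pw_k\|.
$$
The two terms of $D_t^{-1}u_t$ are orthogonal, so Fact 2 gives $|s|^2\le\eta^2W$. Summing the smoothness inequality gives
$$
\sum_{t\ge1}\langle\nabla_t,D_t^{-1}u_t\rangle\le\frac\Delta\eta+\frac{L\eta W}2.
$$

In each term $\pi_j\langle\nabla_{k+j},D_{k+j}^{-1}Pg_k\rangle$, replace $\nabla_{k+j}$ by $\nabla_k$. By Cauchy–Schwarz, the total change is at most
$$
L\sum_j\pi_j\sum_k\big(\|s_k\|+\dots+\|s_{k+j-1}\|\big)\|w_k\|\le L\tau|s|\sqrt W\le L\eta\tau W.
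$$
This proves (6) with $Q=P$ and $\lambda_{k,i}=\sum_j\pi_jb_{k,i}/b_{k+j,i}$. These weights lie in $[b_{k,i}/b_{T,i},1]$, and
$$
\sum_k(1-\lambda_{k,i})\le\sum_j\pi_j\sum_k\log\frac{b_{k+j,i}}{b_{k,i}}\le\tau\log\frac{b_{T,i}}{b_0}.
$$
Lemma B.1 applies. ∎

### B.2 Proof of Theorem 5.1

The points $z_t=x_t-\eta q_{t-1}$ satisfy $z_1=x_1$ and $z_{t+1}=z_t-\eta w_t$. For any projectors, $\|q_t\|\le\beta(\|q_{t-1}\|+\|w_t\|)$, so $|q|\le\tau\sqrt W$. Smoothness gives
$$
f(z_{t+1})\le f(z_t)-\eta\langle\nabla_t,w_t\rangle+L\eta^2\|q_{t-1}\|\|w_t\|+\tfrac12L\eta^2\|w_t\|^2.
$$
Summing proves (6) with $Q=0$ and all weights equal to one. ∎

## C Proof of Theorem 3.2

**The instance.** Choose $J$ attaining $\kappa$. Take unit vectors $v\in\operatorname{range}\Pi_J$ and $v'\in\operatorname{range}\Pi_{J^c}$ with $\Pi_{J^c}Pv=\kappa v'$. Write $r=\langle v,x\rangle$ and $y=\langle v',x\rangle$.

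Fix a smooth $\phi:\mathbb R\to[-1,1]$ equal to $-1$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Let $C_0$ bound the Hessian norm of $(a,b)\mapsto\log\cosh a+\phi(b)\tanh a$. Set
$$
\mu=\frac{(1-\beta)\sigma}2,\qquad \gamma=\min\left\{\frac\mu2,\frac{\theta\mu}{C_0},\sqrt{\frac{L\Delta}{C_0}}\right\},\qquad \ell=\frac{C_0\gamma}L,
$$
and
$$
f(x)=\gamma\ell\,\big[\log\cosh(r/\ell)+\phi(y/\ell)\tanh(r/\ell)\big],\qquad x_1=0.
$$
Then $f$ is $L$-smooth, its gap is at most $\gamma\ell\le\Delta$, and $|\partial_rf|\le2\gamma\le\mu$.

At $x$, let $n$ be $Ly/\theta$ clipped to $[-\mu,\mu]$. The oracle draws $n'\in\{-\mu,\mu\}$ with mean $\beta n+(1-\beta)\partial_rf(x)$ and returns
$$
\frac{n'-\beta n}{1-\beta}\,v+\partial_yf(x)\,v'.
$$
It is unbiased, its law depends only on $x$, and its error is at most $2\mu/(1-\beta)=\sigma$.

**The momentum takes two values.** We claim that $g_t$ is parallel to $v$, that $m_t=n_tv$ with $n_0=0$ and $n_t=\pm\mu$ for $t\ge1$, and that $y_t=\theta n_{t-1}/L$.

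Suppose $y_t$ has this form. Since $\ell\le\theta\mu/L$, we have $\partial_yf(x_t)=0$. So $g_t$ is parallel to $v$, and the oracle makes $m_t=n'v$. Equation (4) then gives the formula for $y_{t+1}$, which completes the induction. For $t\ge2$ it follows that
$$
\nabla_t=\gamma\Big[\tanh(r_t/\ell)+\frac{n_{t-1}}\mu\operatorname{sech}^2(r_t/\ell)\Big]v.\tag{7}
$$
It remains to show that $r_t\to0$ almost surely, since then $\|\nabla_t\|\to\gamma$.

**The coordinate $r_t$ tends to zero.** The constants below are deterministic and may depend on the instance. Write $\dot n_t=n_t-n_{t-1}$. Then $g_t=(n_{t-1}+(1+\tau)\dot n_t)v$, and (3) gives
$$
r_{t+1}-r_t=-\alpha_tn_{t-1}+\alpha_t'\dot n_t,
$$
where $\alpha_t=\eta\langle D_t^{-1}v,v\rangle$ and $\alpha'_t=\eta\langle D_t^{-1}v,\tau Pv-(1+\tau)v\rangle$. Because $\mu\le\|g_t\|\le\sigma$, we have $\alpha_t=\Theta(t^{-1/2})$ and $\alpha'_t=O(t^{-1/2})$. Both sequences have increments $O(t^{-3/2})$.

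Let $A(r)=1-(\gamma/\mu)\operatorname{sech}^2(r/\ell)\in[\frac12,1]$ and $\Phi(r)=\int_0^rA$. By (7),
$$
A(r_t)n_{t-1}=\gamma\tanh(r_t/\ell)+\langle v,\xi_t\rangle-(1+\tau)\dot n_t.
$$
Taylor expansion now gives
$$
\Phi(r_{t+1})-\Phi(r_t)=-\gamma\alpha_t\tanh(r_t/\ell)-\alpha_{t-1}\langle v,\xi_t\rangle+\chi_t\dot n_t+O(1/t).
$$
Here $\chi_t=(1+\tau)\alpha_t+A(r_t)\alpha'_t$ is $O(t^{-1/2})$ and has increments $O(1/t)$.

Sum this identity over any subinterval of the window $[k^2,(k+1)^2)$. The last two terms contribute $O(1/k)$, using summation by parts for $\chi_t\dot n_t$. The second term is a martingale difference, and its squared bounds sum to $O(1/k)$ over the window. By the maximal Azuma inequality and Borel–Cantelli, its contribution is almost surely $O(k^{-1/4})$ for all large $k$. Thus, uniformly within a window,
$$
\Phi(r_{t'})-\Phi(r_t)=-\gamma\sum_{j=t}^{t'-1}\alpha_j\tanh(r_j/\ell)+o(1).
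$$
The sum of the $\alpha_j$ over a whole window is bounded below by a positive constant.

Fix $\rho>0$. During a late excursion with $|r_t|\ge\rho$, the sign of $r_t$ is constant, because its increments vanish. So $|\Phi(r_t)|$ rises by at most $o(1)$ over part of a window and falls by a fixed amount over a whole window. Every excursion therefore ends, and $\limsup|\Phi(r_t)|\le\rho$. Since $|r|\le2|\Phi(r)|$ and $\rho$ is arbitrary, $r_t\to0$. ∎

## D Proofs for Exact Gradients

By (3),
$$
s_t=-\eta w_t+\eta\tau D_t^{-1}P\dot m_t,\qquad \langle g_t,s_t\rangle=-\eta\langle g_t,w_t\rangle+\eta\tau\langle w_t,P\dot m_t\rangle.\tag{8}
$$

**Lemma D.1.** *Let $A\ge1$ and $B=3L\eta(1+\tau)\sqrt W$. Suppose that for each $T$ there is $Z\le A(\|g_1\|+B)$ such that*
$$
|\dot m|\le Z,\qquad \sum_{t\le T}\big[f(x_{t+1})-f(x_t)-\langle g_t,s_t\rangle\big]\le Z^2/L.
$$
*Then SNSM converges with constant $A^2K_0$.*

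*Proof.* Equation (8) gives $\eta\sum_t\langle g_t,w_t\rangle\le\Delta+\eta\tau\sqrt W Z+Z^2/L$. Since $\|g_1\|^2\le2L\Delta$, the right side is $O\big(A^2(\Delta+L\eta^2(1+\tau)^2W)\big)$. Apply Fact 4. ∎

### D.1 Proof of Theorem 4.1(a)

Let $J(z)=\{i:1/b_{t,i}>z\}$. Then $D_t^{-1}=\int_0^{1/b_0}\Pi_{J(z)}\,dz$, so the commutator $C_t=D_t^{-1}P-PD_t^{-1}$ has norm at most $\kappa/b_0$. Using $m_t-g_t=-\tau\dot m_t$, we obtain
$$
D_t^{-1}u_t=(I-P)w_t+PD_t^{-1}m_t-\tau C_t\dot m_t.
$$
Also $\|D_t^{-1}m_t\|\le\sum_j\pi_j\|w_{t-j}\|$. Therefore
$$|s|\le2\eta\sqrt W+(\theta/L)|\dot m|.$$
Put $Z=\|g_1\|+L|s|$. Smoothness and Fact 2 give $|\dot m|\le Z$, so
$$(1-\theta)Z\le\|g_1\|+2L\eta\sqrt W.$$
The Taylor remainders sum to at most $L|s|^2/2\le Z^2/L$. Lemma D.1 applies with $A=1/(1-\theta)$. ∎

### D.2 Proof of Theorem 4.1(b,c)

We use the following theorem (Wells, 1973; Le Gruyer, 2009; see also Azagra et al., 2018).

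**Extension theorem.** *Let $E\subset\mathbb R^d$, $F:E\to\mathbb R$ and $H:E\to\mathbb R^d$. There is an $L$-smooth $f$ on $\mathbb R^d$ with $(f,\nabla f)=(F,H)$ on $E$ if, for all $x,x'\in E$,*
$$
F(x')-F(x)-\tfrac12\langle H(x)+H(x'),x'-x\rangle\le\frac L4\|x-x'\|^2-\frac{\|H(x)-H(x')\|^2}{4L}.\tag{9}
$$

Fix $J$ attaining $\kappa$, chosen in case (b) to satisfy the multiplicity condition. Let $V\subset\operatorname{range}\Pi_J$ be the top right singular space of $\Pi_{J^c}P\Pi_J$. Call block $i$ *active* if $\Pi_iV\ne0$.

**Lemma D.2.** *Let $n_0=0,n_1,\dots\in V$ take finitely many values and have bounded partial sums. Put $h_t=(n_t-\beta n_{t-1})/(1-\beta)$. Suppose $h_1$ is nonzero on every active block and, for some $\theta'<\theta$,*
$$
\|h_t-h_k\|\le\theta'\|n_{t-1}-n_{k-1}\|\quad\text{for all }t,k\ge1.
$$
*Then there are $\Gamma>0$ and a compactly supported $L$-smooth $f$ such that $\nabla_t=\Gamma h_t$ for all $t$ whenever $\|x_1\|\le1$.*

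*Proof.* First feed the vectors $g_t=\Gamma h_t$ to (1), so that $m_t=\Gamma n_t$. By (4),
$$
\Pi_{J^c}(x_t-x_1)=p_t:=\frac{\eta\tau\Gamma}{b_0}\Pi_{J^c}Pn_{t-1},\qquad \|p_t-p_k\|=\frac{\theta\Gamma}L\|n_{t-1}-n_{k-1}\|.
$$

An inactive block $i\in J$ has $\Pi_iPV=0$, since otherwise $J\setminus\{i\}$ would give a norm larger than $\kappa$. Such a block never moves. On an active block, $1/b_{t,i}$ is nonincreasing and $O(1/\Gamma)$ from $t=1$ on, while the partial sums of $u_t$ are $O(\Gamma)$. Summation by parts bounds its displacement independently of $t$ and $\Gamma$. Hence $\|x_t-p_t\|\le R$ for some $R$ independent of $\Gamma$.

There are finitely many distinct closed balls $B(p_t,R)$, and they are disjoint for large $\Gamma$. On $B(p_t,R)$ prescribe
$$F(x)=\Gamma\langle h_t,x\rangle,\qquad H(x)=\Gamma h_t.$$
This is well defined, because $p_t=p_k$ implies $h_t=h_k$. Within one ball, (9) is immediate. Between two balls, its left side is $O(\Gamma)$, because every $h_t$ is orthogonal to every $p_k$. Its right side is at least
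$$
\frac{\Gamma^2(\theta^2-\theta'^2)}{4L}\|n_{t-1}-n_{k-1}\|^2-O(\Gamma).
$$
So (9) holds for large $\Gamma$.

Finally, prescribe $F=0$ and $H=0$ outside a sufficiently large ball. Inequality (9) still holds, since its quadratic term dominates for the new pairs. The extension theorem gives $f$, and by induction the run on $f$ is the run just described. ∎

**Part (b).** Choose orthonormal $v_1,v_2\in V$ with $v_1$ nonzero on every active block. A generic choice has this property. Let
$$
\nu(\varphi)=v_1\sin\varphi+v_2(\cos\varphi-\cos2\varphi),\qquad n_t=\nu(2\pi t/N).
$$
Then $n_0=0$, and for $N\ge3$ the sum over a period is zero. The curve $\nu$ is the image of the unit circle under the diffeomorphism $(a,b)\mapsto(a,b+2a^2-1)$, so it is a bi-Lipschitz embedding.

The map $\varphi\mapsto\nu(\varphi+2\pi/N)-\nu(\varphi)$ is $O(1/N)$-Lipschitz, and
$$h_t=n_{t-1}+(1+\tau)(n_t-n_{t-1}).$$
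We may therefore take $\theta'=1+O((1+\tau)/N)$, which is less than $\theta$ for large $N$. The direction of $h_1$ tends to $v_1$ as $N\to\infty$, so Lemma D.2 applies.

It remains to check that no $h_t$ vanishes. If one did, then $n_t=\beta n_{t-1}$. These two distinct points would be nonzero, parallel, and of norm $O((1+\tau)/N)$. For large $N$ this is impossible, because the slope $(\cos\varphi-\cos2\varphi)/\sin\varphi=\frac32\varphi+O(\varphi^3)$ is injective near zero.

**Part (c).** Take $n_t=(-1)^{t-1}v_1$ for $t\ge1$, where $v_1\in V$ is nonzero on every active block. At $n_{t-1}=0,v_1,-v_1$, the vector $(1-\beta)h_t$ equals $v_1,-(1+\beta)v_1,(1+\beta)v_1$ respectively. Lemma D.2 applies with $\theta'=(2+\beta)/(1-\beta)$. ∎

### D.3 Proof of Theorem 4.2

**Part (a).** Let $\vartheta=\eta L\tau/b_0$ and $d_t=g_{t+1}-g_t$, and define
$$
Z_t^2=\|g_1\|^2+L\sum_{k<t}\langle d_k,s_k\rangle.
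$$
A smooth convex function satisfies $\|d_k\|^2\le L\langle d_k,s_k\rangle$. With Fact 2, this shows that $Z_t^2$ bounds both $\sum_{k<t}\|d_k\|^2$ and $\sum_{k\le t}\|\dot m_k\|^2$.

Call block $i$ *small* at time $t$ if $b_{t,i}<2\eta L\tau$. Call step $t\le T$ *bad* if $t=T$ or some small block has $b_{t+1,i}>2b_{t,i}$. There are $O(c\log(2+\vartheta))$ bad steps. At any other step, treating the small blocks and the others separately gives
$$
\|D_t^{-1}d_t\|\le2\|w_{t+1}\|+\|w_t\|+\frac{\|d_t\|}{2\eta L\tau}.
$$
Hence, by (8),
$$
L\langle d_t,s_t\rangle\le L\eta\|d_t\|\|w_t\|+L\eta\tau\big(2\|w_{t+1}\|+\|w_t\|\big)\|\dot m_t\|+\tfrac12\|d_t\|\|\dot m_t\|.
$$

Sum this over a run of steps $t_0,\dots,t_1-1$ containing no bad step. With $B$ as in Lemma D.1, we get
$$Z_{t_1}^2\le Z_{t_0}^2+BZ_{t_1}+\tfrac12Z_{t_1}^2,$$
and so $Z_{t_1}+B\le3(Z_{t_0}+B)$. At a bad step, smoothness and (8) give
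$$Z_{t+1}\le Z_t+L\|s_t\|\le(1+\vartheta)Z_t+B.$$
Multiplying these bounds yields $Z_{T+1}\le A(\|g_1\|+B)$ with $A=\exp\big(O(c\log^2(2+\vartheta))\big)$.

By convexity, the Taylor remainder at step $t$ is at most $\langle d_t,s_t\rangle$. Lemma D.1 applies with $Z=Z_{T+1}$.

**Part (b).** Let $c=2k$, and take the coordinates $y_1,z_1,\dots,y_k,z_k$ as singleton blocks. Define
$$
f=\frac L3\sum_{j=1}^k(y_j^2+y_jz_j+z_j^2),\qquad
\operatorname{range}P=\operatorname{span}\{e_{y_1},\ e_{z_j}+e_{y_{j+1}}:j<k\}.\tag{10}
$$
The Hessian eigenvalues are $L/3$ and $L$. Start from $(y_1,z_1)=(2,-1)b_0/L$, with all other coordinates zero. The gap is $b_0^2/L$, and $g_1=b_0e_{y_1}$.

The first step moves only $y_1$, by $-\eta(1-\beta)/\sqrt2$. So the $z_1$-gradient is first nonzero at time 2, with value $\gamma_1=-\eta L(1-\beta)/(3\sqrt2)$.

Suppose, for some $j<k$, that the $z_j$-gradient is first nonzero at time $j+1$, with value $\gamma_j$, and that all later coordinates have been zero up to that time. The $z_j$-entry of $m_{j+1}-g_{j+1}$ is then $-\beta\gamma_j$. The projection transfers half of it to $y_{j+1}$, whose accumulator is still $b_0$. Thus $y_{j+1}$ becomes $\eta\beta\gamma_j/(2b_0)$, and the coordinates after it stay zero. This gives
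$$\gamma_{j+1}=\frac{\eta\beta L}{6b_0}\,\gamma_j.$$
The claim follows from $\|\nabla_{k+1}\|\ge|\gamma_k|$ and $3\sqrt2<5$. ∎

### D.4 Proof of Theorem 4.3

**Part (a).** Consider a period beginning at $t_0$. Let $R$ be right multiplication by the projector onto the corresponding top $k$ right singular vectors of $g_{t_0}$. Then $R$ is an orthogonal projector commuting with every $D_t$, and $Rg_{t_0}=Pg_{t_0}$. With $j=t-t_0+1$, we can write $u_t=(I-\beta^jR)g_t+\rho_t$, where
$$
\rho_t=\beta^j(R-P)(g_t-g_{t_0})+P\sum_{l=t_0}^t\pi_{t-l}(g_l-g_t).
$$
Since $\|R-P\|\le1$ and the coefficients sum to one, $\|\rho_t\|\le L\sum_{l=t_0}^{t-1}\|s_l\|$. Therefore
$$
\|s_t\|\le\eta\|w_t\|+\frac{\eta L}{b_0}\sum_{l=t_0}^{t-1}\|s_l\|.
$$
Unrolling this recursion bounds $\|s_t\|$ by a convolution of the $\eta\|w_l\|$ with a kernel of mass at most $A=(1+\eta L/b_0)^G$. So $|s|\le\eta A\sqrt W$ and $|\rho|\le GL|s|$.

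Commutation also gives $\langle g_t,D_t^{-1}(I-\beta^jR)g_t\rangle\ge(1-\beta)\langle g_t,w_t\rangle$. Summing the smoothness inequality yields
$$
(1-\beta)\sum_{t\le T}\langle g_t,w_t\rangle\le\frac\Delta\eta+L\eta\Big(GA+\frac{A^2}2\Big)W.
$$
Apply Fact 4.

**Part (b).** Use a $2k\times k$ matrix whose first column has the objective (10) and the initial point given there. Add $L/2$ times the squared norm of the other columns, and initialize column $j+1$ at $\varepsilon(e_{z_j}+e_{y_{j+1}})$.

For every $\varepsilon>0$, the first gradient has rank $k$, and its column space is the subspace in (10). The SVD rule therefore uses that subspace for the first $G$ steps. With the projector held fixed, these steps depend continuously on $\varepsilon$. At $\varepsilon=0$ they reproduce the run in Section D.3.

For $j=\min\{G,k\}$, it follows that $\liminf_{\varepsilon\to0}\|\nabla_{j+1}\|\ge|\gamma_j|$. The initial gap tends to $b_0^2/L$, so a sufficiently small $\varepsilon$ proves the claim. ∎
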